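\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,mathrsfs,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lrob}{\lambda_{\mathrm{rob}}}
\newcommand{\larb}{\lambda_{\mathrm{arb}}}
\newcommand{\Tmin}{T_{\mathrm{min}}}
\newcommand{\Tcst}{T_{\mathrm{cst}}}

\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}

\title{Periodic versus aperiodic parameter jumps in fast-varying LPV systems with a nondegenerate worst-case cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the parameters of a Linear Parameter-Varying (LPV) system can move at a high rate $\nu$, one may expect the timing of their jumps to become irrelevant. We examine this for affine systems whose worst behavior under arbitrary variations is a unique nondegenerate bang-bang cycle. This class contains every planar one-parameter affine system whose growth rate is affected by jumps, and has members in every dimension $n\ge2$. For a fixed dwell-time $T$ and $\nu\to\infty$, aperiodic jumps raise the exact growth rate by an amount of order $\nu^{-2}$. Periodic jumps do so if and only if $T$ is commensurate with the period of the cycle, and their effect is $\nu^{-8/3+o(1)}$ for almost every $T$. We then compare the smallest stability-preserving minimum and constant dwell-times, $\Tmin$ and $\Tcst$. For large $\nu$, and for $\Tmin$ finite and above a fixed threshold, the ratio $\Tmin/\Tcst$ is of order $1+\nu^2/(\nu+\Tmin)$. As $\nu\to\infty$, it tends to one if and only if $\Tmin/\nu^2\to\infty$. Two examples illustrate the results.
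\end{abstract}

\section{Introduction}

The stability of an LPV system \cite{MS,BriatBook} depends on the class of admissible parameter trajectories. Between rate-bounded and arbitrary trajectories lie those that obey a rate bound $\nu$ except at isolated jumps. Wirth constructed exact Lyapunov functions for such classes and studied the continuity of their growth rates \cite{Wirth1,Wirth2}. Briat and Khammash \cite{BK}, building on \cite{Briat15}, gave convex sufficient conditions under \emph{constant dwell-time}, where jumps are allowed at the multiples of $T$, and under \emph{minimum dwell-time}, where they are at least $T$ apart; see also \cite{Briat17}. On a planar example, they noticed that their two computed dwell-time curves get closer as $\nu$ grows. They suggested that aperiodicity might have little effect when the parameters vary fast.

This paper determines how much aperiodicity matters, for the exact stability boundaries, when $\nu$ is large. We consider systems that are affine on a box and whose worst-case motion under arbitrary variations is a unique nondegenerate bang-bang cycle (Definition \ref{def:nd}), together with all nearby systems. Let $\Tmin$ and $\Tcst$ be the infima of the stability-preserving minimum and constant dwell-times. For $\Tmin$ finite and above a fixed threshold, we prove that, up to constant factors,
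\begin{equation}\label{eq:three}
  \frac{\Tmin}{\Tcst}\asymp\begin{cases}
    \nu&\text{if }\Tmin\le\nu,\\
    \nu^2/\Tmin&\text{if }\nu\le\Tmin\le\nu^2,\\
    1&\text{if }\Tmin\ge\nu^2.
  \end{cases}
\end{equation}
At a given value of $\Tmin$, the ratio therefore diverges as $\nu\to\infty$. The cause is a resonance. A jump is useful to the worst-case trajectory only when it replaces one of its ramps, which increases the logarithm of the state norm by about $\nu^{-2}$. With periodic jumps, the cycle has to be detuned to meet the jump instants, and a delay $\delta$ spread over $q$ cycles costs about $\delta^2/q$. We show that this trade-off determines the effect of the jumps, up to constants and uniformly in $T$. We also show that the nondegeneracy assumption holds for every planar one-parameter affine system whose growth rate is affected by jumps.

The closest quantitative results we know of concern switched systems with piecewise constant signals. Under a fixed positive dwell-time, a time discretization of step $h$ changes the growth rate by $O(h^2)$ \cite{MP}; see also \cite{CGPS}. These are upper bounds for fine grids and involve no rate bound. We are not aware of an earlier two-sided comparison of the two classes of \cite{BK}.

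Several of our tools are classical. Worst-case trajectories and extremal norms come from the variational approach to absolute stability \cite{Barabanov,Margaliot}, and the shape of the planar worst case is well known \cite{BBM,Margaliot,AM}. We also use the second variation with respect to switching times \cite{ASZ}, Goh's change of variables \cite{Goh}, and the cone argument for the analyticity of matrix products \cite{Ruelle}. The reduced problem that we obtain resembles the Frenkel--Kontorova model \cite{Aubry}.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the growth rates and the class of systems. Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} the examples.

\medskip
\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $[X,Y]=XY-YX$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the reference system. We write $u\asymp v$ when $cv\le u\le Cv$.

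\section{Preliminaries}\label{sec:prelim}

\subsection{LPV systems and their growth rates}

We consider the system
\begin{equation}\label{eq:sys}
  \dot x(t)=A(\rho(t))x(t),\qquad A(\theta)=B_0+\sum_{i=1}^N\theta_iB_i,\qquad\theta\in\mathcal P=[0,1]^N,
\end{equation}
with $x(t)\in\R^n$ and transition matrices $\Phi_\rho(b,a)$, $a\le b$. Given $\nu>0$ and a locally finite set $J\subset\R$, let $\mathscr P_\nu(J)$ be the set of trajectories $\rho:\R\to\mathcal P$ whose components are $\nu$-Lipschitz on each interval of $\R\setminus J$. For a translation-invariant family $\mathscr J$ of such sets, define
\begin{equation}\label{eq:rate}
  \lambda(\mathscr J)=\lim_{t\to\infty}\frac1t\log\sup\{\|\Phi_\rho(t,0)\|:\rho\in\mathscr P_\nu(J),\ J\in\mathscr J\}.
\end{equation}
By submultiplicativity, the limit exists and the supremum is at least $e^{t\lambda(\mathscr J)}$. The system is called \emph{stable} for this class if $\lambda(\mathscr J)<0$, which is uniform exponential stability.

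We write $\lrob$ for the growth rate when $\mathscr J=\{\emptyset\}$, and $\lambda_=(T)$ when $\mathscr J$ consists of the translates of $T\Z$. We write $\lambda_\ge(T)$ when $\mathscr J$ consists of all sets whose points are at least $T$ apart. Requiring differentiability between jumps, or fixing the translate as in \cite{BK}, does not change these numbers. Finally, $\larb$ is the growth rate over all measurable trajectories. The effect of the jumps is measured by
\begin{equation*}
  \Delta_=(T)=\lambda_=(T)-\lrob,\qquad\Delta_\ge(T)=\lambda_\ge(T)-\lrob.
\end{equation*}
We have $0\le\Delta_=\le\Delta_\ge$, and neither changes when a multiple of $I$ is added to $A$.

\subsection{Worst-case motions}

A \emph{motion} is a triple $(\rho,x,p)$ with $\dot x=A(\rho)x$, $\dot p=-A(\rho)^Tp$ and $p^Tx=1$. It can be rescaled to $(\rho,\xi x,p/\xi)$ for any real $\xi\ne0$. Its \emph{switching functions} $\phi_i=p^TB_ix$ satisfy
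\begin{equation}\label{eq:phidot}
  \dot\phi_i=p^T[B_i,A(\rho)]x,
\end{equation}
and the right-hand side does not involve $\rho_i$. A \emph{worst-case motion} is a motion defined on $\R$ such that
\begin{equation}\label{eq:wc}
  |p(b)^T\Phi_\sigma(b,a)x(a)|\le1\quad\text{for all $a<b$ and all measurable }\sigma:\R\to\mathcal P.
\end{equation}
Equality holds for $\sigma=\rho$, and the derivative in the direction $\sigma-\rho$ is $\sum_i\int_a^b\phi_i(\sigma_i-\rho_i)$. Hence, almost everywhere, $\rho_i=1$ where $\phi_i>0$ and $\rho_i=0$ where $\phi_i<0$.

We also need a constrained version of this notion. By the Arzel\`a--Ascoli theorem, $\|\Phi_\rho(b,a)\|$ attains its maximum on $\mathscr P_\nu(J)$. Taking for $x(a)$ and $p(b)$ suitably scaled leading singular vectors gives a motion on $[a,b]$ such that $|p(b)^T\Phi_\sigma(b,a)x(a)|\le1$ for all $\sigma\in\mathscr P_\nu(J)$. We call it a \emph{maximizer}.

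The system is \emph{irreducible} if the matrices $A(\theta)$ have no common invariant subspace in $\mathbb C^n$ other than $\{0\}$ and $\mathbb C^n$.

\begin{lemma}\label{lem:irr}
Let $A$ be irreducible.
\begin{enumerate}[(a)]
\item There are finitely many transition matrices $\Psi_j$ of duration one such that $\max_j|p^T\Psi_jx|\ge c|p||x|$ for all $p,x\in\R^n$.
\item Let $A^l\to A$, $\nu_l\to\infty$, $a_l\to-\infty$ and $b_l\to\infty$. Let $(\rho^l,x^l,p^l)$ be corresponding maximizers on $[a_l,b_l]$, for arbitrary jump sets, scaled so that $|x^l(0)|=1$. Along a subsequence, $(x^l,p^l)$ converges locally uniformly to the pair $(x,p)$ of a worst-case motion of $A$. In particular, worst-case motions exist.
\item If $\larb=0$, the transition matrices are uniformly bounded. Along any worst-case motion, $|x|$ and $|p|$ are then bounded and bounded away from zero.
\end{enumerate}
\end{lemma}
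\begin{proof}
(a) Suppose that $x\ne0$ and $p^T\Phi_\sigma(1,0)x=0$ for all $\sigma$. By compactness of the unit spheres, it suffices to show that $p=0$. By analyticity in the durations, $p^Te^{A(0)}\Pi x=0$ for every product $\Pi$ of exponentials $e^{\tau A(\theta)}$ whose real durations $\tau$ sum to zero. The span $W$ of the vectors $\Pi x$ is invariant under these products, which include all commutators of the group generated by the exponentials. Hence $W$ is invariant under $[\mathfrak g,\mathfrak g]$, where $\mathfrak g$ is the Lie algebra generated by the $A(\theta)$. An irreducible complex matrix Lie algebra is contained in the sum of its derived algebra and the scalar matrices \cite[\S19.1]{Humphreys}. Thus $W=\R^n$ and $p=0$.

(b) Any measurable $\sigma$ on a fixed interval $[a,b]$ is the $L^1$ limit of $\nu_l$-Lipschitz trajectories with end values $\rho^l(a^-)$ and $\rho^l(b^+)$. These can be spliced into $\rho^l$. Therefore $|p^l(b)^T\Phi^lx^l(a)|\le1$ for some matrices $\Phi^l\to\Phi_\sigma(b,a)$. By (a), applied on $[0,1]$, the vectors $p^l(1)$ are bounded. Along a subsequence, $\rho^l$ then converges weakly-$*$ and $(x^l,p^l)$ converges locally uniformly. Since $A$ is affine, the limit is a motion, and it satisfies \eqref{eq:wc}.

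(c) Let $M$ be a transition matrix and $y\in\R^n$. Applying (a) with the leading right singular vector of $M$ gives a $j$ such that $|M\Psi_jy|\ge c\|M\||y|$. Iterating and using $\larb=0$ shows that $c\|M\|\le1$. For $b-a>2$, choose $M$ of duration $b-a-2$ with $\|M\|\ge1$. For suitable $i,j$,
\begin{equation*}
  1\ge|p(b)^T\Psi_iM\Psi_jx(a)|\ge c^2|p(b)||x(a)|\ge c^2|x(a)|/|x(b)|.
\end{equation*}
Together with $|x(b)|\le C|x(a)|$ and $p^Tx=1$, this gives the bounds.
\end{proof}

\begin{definition}\label{def:nd}
The system \eqref{eq:sys} is \emph{nondegenerate} if the following hold after $A$ is replaced by $A-\larb I$.
\begin{enumerate}[(a)]
\item The system is irreducible.
\item Up to time shifts and rescaling, there is a single worst-case motion $(\rho_*,x_*,p_*)$. The trajectory $\rho_*$ is nonconstant with least period $L$, and $(x_*,p_*)(t+L)=\pm(x_*,p_*)(t)$. The remaining $n-1$ eigenvalues of $\Phi_{\rho_*}(L,0)$ lie in the open unit disc.
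\item No two switching functions of this motion vanish simultaneously, and all their zeros are simple.
\end{enumerate}
Denote these zeros, in increasing order, by $t_k$, so that $t_{k+m}=t_k+L$ for some $m$. Let $\theta^k$ be the vertex of $\mathcal P$ taken by $\rho_*$ on $(t_{k-1},t_k)$. Put $\ell_k=t_k-t_{k-1}$, $A_k=A(\theta^k)$, $x_k=x_*(t_k)$ and $p_k=p_*(t_k)$. The last requirement is:
\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item There is $c_0>0$ such that $\nabla^2f_K(\ell_1,\dots,\ell_K)\preceq-c_0I$ for all $K\ge1$, where
\begin{equation*}
  f_K(d_1,\dots,d_K)=\log\big(p_K^Te^{d_KA_K}\cdots e^{d_1A_1}x_0\big).
\end{equation*}
\end{enumerate}
\end{definition}

If $\phi_i$ is the switching function that vanishes at $t_k$, we define, using \eqref{eq:phidot},
\begin{equation}\label{eq:kappa}
  \kappa_k=\frac{|\dot\phi_i(t_k)|}{24}=\frac{p_k^T[A_{k+1},A_k]x_k}{24}>0,\qquad\bar\kappa=\max_k\kappa_k.
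\end{equation}

\section{Main results}\label{sec:main}

Section \ref{sec:red} reduces the growth rates to a problem on switching times. Constant and minimum dwell-times are treated in Sections \ref{sec:cst} and \ref{sec:min} and compared in Section \ref{sec:cmp}. Section \ref{sec:planar} verifies nondegeneracy in the plane.

Until Section \ref{sec:planar}, we fix a nondegenerate reference system $A^*$ with $\larb=0$. The quantities $L,m,t_k,\ell_k,\theta^k,x_k,p_k,f_K,\kappa_k$ refer to $A^*$. The growth rates and the matrices $A_k=A(\theta^k)$ refer to a system $A$ and a rate bound $\nu$ such that
\begin{equation}\label{eq:close}
  \nu\ge R\quad\text{and}\quad\min_{\xi\in\R}\max_{\theta\in\mathcal P}\|A(\theta)-\xi I-A^*(\theta)\|\le1/R.
\end{equation}
Here $R$ is sufficiently large, depending only on $A^*$ and on the accuracy ($r$ or $\eps$) when a statement contains one. In particular, $R$ does not depend on $T$.

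\subsection{Reduction to the switching times}\label{sec:red}

In this subsection we subtract $\xi I$, so that $A$ itself is close to $A^*$.

A \emph{transition} from $\theta^k$ to $\theta^{k+1}$ is a piece of trajectory $(1-u)\theta^k+u\theta^{k+1}$, where $u(t)\in[0,1]$ equals $0$ before, and $1$ after, some interval $[a,b]$ of length $2/\nu$. Its \emph{center} is the point $s\in[a,b]$ for which $\int(u-\mathbf 1_{(s,\infty)})=0$. The transition is a \emph{step} if $u=\mathbf 1_{(s,\infty)}$, and a \emph{ramp} if $u$ rises from $0$ to $1$ with slope $\nu$.

\begin{lemma}\label{lem:kick}
For every transition, $\Phi_\rho(b,a)=e^{(b-s)A_{k+1}}Ze^{(s-a)A_k}$ with
\begin{equation}\label{eq:kick}
  Z=I-\mu[A_{k+1},A_k]+O(\nu^{-3}),\qquad0\le\mu\le4\nu^{-2}.
\end{equation}
A step has $\mu=0$ and $Z=I$. A ramp has $\mu=1/(24\nu^2)$, and we denote its matrix $Z$ by $\hat Z_k$.
\end{lemma}
\begin{proof}
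Let $w(t)=\int_a^t(u-\mathbf 1_{(s,\infty)})$. This function is nondecreasing before $s$, nonincreasing after $s$, and zero at $a$ and $b$. Hence $0\le w\le2/\nu$. With $B=A_{k+1}-A_k$, the variable $y=e^{-wB}x$ coincides with $x$ at $a$ and $b$, and satisfies
\begin{equation*}
  \dot y=\big(A_k+\mathbf 1_{(s,\infty)}B-w[A_{k+1},A_k]+O(\nu^{-2})\big)y.
\end{equation*}
Variation of constants gives \eqref{eq:kick} with $\mu=\int w$. For a ramp, $w(t)=\frac\nu2(\frac1{2\nu}-|t-s|)_+^2$, whose integral is $1/(24\nu^2)$.
\end{proof}

The next result shows that maximizers follow the reference cycle, whatever the jump set.

\begin{lemma}\label{lem:struct}
Let $r>0$, and consider a maximizer on $[0,t]$ for any jump set $J$ and any large $t$. Outside two end intervals whose lengths are bounded independently of $t$, its parameter visits $\theta^0,\theta^1,\dots,\theta^{K+1}$ through transitions with centers $s_0<\dots<s_K$. Moreover, $|s_k-s_{k-1}-\ell_k|\le r$, and the transition at $s_k$ is a ramp whenever $\dist(s_k,J)>2/\nu$.
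\end{lemma}
\begin{proof}
Consider windows of length $4L$ at distance at least $R$ from $0$ and $t$. For $R$ large, $xp^T$ is as close as we wish, on each window, to some time shift of $x_*p_*^T$. Otherwise, Lemma \ref{lem:irr}(b) would contradict the uniqueness in Definition \ref{def:nd}(b). The continuous function $x_*p_*^T$ determines $\rho_*$, so its least period is $L$. The shifts of two windows that overlap by at least $L$ are therefore close modulo $L$. Thus the labels $k$ can be chosen consistently, and it suffices to argue in the middle part of one window.

Since $\mathscr P_\nu(J)$ is convex and its constraints act componentwise,
\begin{equation}\label{eq:first}
  \int\phi_i(u-\rho_i)\le0\quad\text{for every admissible replacement $u$ of $\rho_i$.}
\end{equation}
Suppose that $\tau\notin J$ and $\phi_i>0$ on $(\tau-1/\nu,\tau+1/\nu)$. Taking $u=\max(\rho_i,1-\nu|\cdot-\tau|)$ in \eqref{eq:first} gives $\rho_i(\tau)=1$. In the same way, $\rho_i(\tau)=0$ if $\phi_i<0$ on this interval. Hence $\rho$ agrees with the shifted $\rho_*$ outside small neighborhoods of the shifted $t_k$. Inside such a neighborhood, all components but one, say the $i$th, still agree. By \eqref{eq:phidot}, $\dot\phi_i$ is there close to its nonzero reference value. So $\phi_i$ has exactly one zero $z$ in this neighborhood, and $\rho$ makes a transition within $[z-1/\nu,z+1/\nu]$. Taking the neighborhoods small gives the bound on $s_k-s_{k-1}$.

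If the center is more than $2/\nu$ away from $J$, then this interval does not meet $J$. Suppose that $\phi_i$ increases, the other case being symmetric. On the interval, let $u$ be the function $\rho_i(z)+\nu(\cdot-z)$ truncated to $[0,1]$. This replacement is admissible, and the rate bound gives $\phi_i(u-\rho_i)\ge0$. By \eqref{eq:first}, $\rho_i=u$.
\end{proof}

We also need estimates that are uniform in the number of transitions. Let $M_k^*=e^{\ell_kA^*(\theta^k)}$.

\begin{lemma}\label{lem:cone}
There are $r_0,C>0$, independent of $K$, such that $G=\log(p_K^TM_K\cdots M_1x_0)$ is a holomorphic function of the complex matrices $M_k$ on the set $\max_k\|M_k-M_k^*\|<r_0$, and
\begin{equation*}
  \|\partial G/\partial M_k\|\le C,\qquad\|M_K\cdots M_1\|\le C|e^G|.
\end{equation*}
\end{lemma}
\begin{proof}
The matrix $M_k^*$ maps $x_{k-1}$ to $x_k$, and $\ker p_{k-1}^T$ to $\ker p_k^T$. By Definition \ref{def:nd}(b), these kernels in $\mathbb C^n$ carry $m$-periodic norms $|\cdot|_k$ for which each $M_k^*$ is a strict contraction. With $|\cdot|_k'$ the dual norm, define the cones
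\begin{align*}
  \mathcal C_k&=\{\xi x_k+w:\ \xi\ne0,\ p_k^Tw=0,\ |w|_k\le|\xi|/2\},\\
  \mathcal C_k'&=\{\xi p_k+w:\ \xi\ne0,\ w^Tx_k=0,\ |w|_k'\le|\xi|/2\}.
\end{align*}
For small $r_0$, we have $M_k\mathcal C_{k-1}\subset\mathcal C_k$ and $M_k^T\mathcal C_k'\subset\mathcal C_{k-1}'$. Also, $|z^Ty|\ge c|z||y|$ for $y\in\mathcal C_k$ and $z\in\mathcal C_k'$. The argument of the logarithm therefore has no zero on the convex set under consideration, so $G$ is well defined.

With $y=M_{k-1}\cdots M_1x_0$ and $z^T=p_K^TM_K\cdots M_{k+1}$, the derivative $\partial G/\partial M_k=zy^T/(z^TM_ky)$ is bounded. For the full product $\Pi$ and any $y\in\mathcal C_0$,
\begin{equation*}
  |\Pi y|\le C|p_K^T\Pi y|\le C|\Pi^Tp_K||y|\le C|e^G||y|.
\end{equation*}
Since $\mathcal C_0$ contains a basis, the last bound follows.
\end{proof}

\begin{proposition}[Reduction]\label{prop:red}
There are constants $c_1,C_1>0$, depending only on $A^*$, and $m$-periodic durations
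\begin{equation}\label{eq:dhat}
  \hat d_k=\ell_k+O(\|A-A^*\|+\nu^{-2}),
\end{equation}
depending only on $(A,\nu)$, with the following property. For every $\eps\in(0,1/2]$ there is $r>0$ such that, for $R$ large, statements (a) and (b) hold for each family $\mathscr J$. In both, $\Delta=\lambda(\mathscr J)-\lrob$ and $\delta_k=s_k-s_{k-1}-\hat d_k$.
\begin{enumerate}[(a)]
\item For every large $t$, there are $J\in\mathscr J$ and $s_0<\dots<s_K$, with $s_k-s_{k-1}\ge\ell_k/2$ and $s_K-s_0=t+O(1)$, such that
\begin{equation}\label{eq:up}
  t\Delta\le\frac{1+\eps}{\nu^2}\sum_{k\in S}\kappa_k-c_1\sum_{k=1}^K\delta_k^2+O(1).
\end{equation}
Here $S=\{1\le k\le K:\dist(s_k,J)\le2/\nu\}$, and the $O(1)$ terms are bounded as $t\to\infty$.
\item For every $J\in\mathscr J$ and every sequence $(s_k)_{k\ge0}$ with $|\delta_k|\le r$,
\begin{equation}\label{eq:low}
  \Delta\ge\limsup_{K\to\infty}\frac1{s_K-s_0}\Big(\frac{1-\eps}{\nu^2}\sum_{1\le k\le K,\ s_k\in J}\kappa_k-C_1\sum_{k=1}^K\delta_k^2\Big).
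\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the best cycle made of ramps.} For data near $(\ell,I,A^*)$, let $g(d,Z,A)$ be the logarithm of the spectral radius of $Z_me^{d_mA_m}\cdots Z_1e^{d_1A_1}$. It is analytic because the dominant eigenvalue is simple. Since $A^*$ has $\larb=0$, the function $g_*=g(\cdot,I,A^*)$ is nonpositive. It vanishes at $\ell$, and so does its gradient. Moreover, $f_{jm}(d,\dots,d)/j\to g_*(d)$ uniformly on a complex neighborhood of $\ell$, so that $\nabla^2g_*(\ell)\preceq-c_0I$. Thus $\ell$ is a nondegenerate critical point of $g_*(d)/\sum_kd_k$.

By the implicit function theorem and \eqref{eq:kick}, the function $g(d,\hat Z,A)/\sum_kd_k$ has a critical point $\hat d$ satisfying \eqref{eq:dhat}. Let $\gamma$ be the critical value, so that $\partial g/\partial d_k=\gamma$ there. Extend $\hat d$ periodically and put $\hat M_k=\hat Z_ke^{\hat d_k(A_k-\gamma I)}$. The product $\hat M_m\cdots\hat M_1$ has dominant eigenvalue $\pm1$. Its eigenvectors give sequences with
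\begin{equation*}
  \hat x_k=\hat M_k\hat x_{k-1},\qquad\hat p_{k-1}=\hat M_k^T\hat p_k,\qquad\hat p_k^T\hat x_k=1,
\end{equation*}
which stay within $O(1/R)$ of $x_k$ and $p_k$ for all $k$. Define
\begin{equation*}
  F_K(d,Z)=\log\big(\hat p_K^TZ_Ke^{d_K(A_K-\gamma I)}\cdots Z_1e^{d_1(A_1-\gamma I)}\hat x_0\big).
\end{equation*}
Then $F_K(\hat d,\hat Z)=0$. The formula for the derivative of a simple eigenvalue gives
\begin{equation}\label{eq:crit}
  \partial_{d_k}F_K(\hat d,\hat Z)=\hat p_{k-1}^TA_k\hat x_{k-1}-\gamma=0.
\end{equation}

\emph{Step 2: a uniform expansion.} Regard $F_K$ as a function of all the entries of $(d,Z,A,\gamma,\hat x_0,\hat p_K)$. Changes in the two end vectors can be absorbed in the first and last factors. By Lemma \ref{lem:cone}, $F_K$ is holomorphic on a polydisc around $(\ell,I,A^*,0,x_0,p_K)$ whose radius is independent of $K$. Let $u$ be its derivative with respect to one $d_k$ or one entry of $Z_k$. Then $|u|\le C$, since this variable enters a single factor. Cauchy's estimates, along directions whose entries have modulus at most one, give on the polydisc of half the radius
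\begin{equation*}
  \sum_j|\partial_ju(z)|\le C,\qquad|u(z)-u(z')|+\sum_j|\partial_ju(z)-\partial_ju(z')|\le C\|z-z'\|_\infty.
\end{equation*}
The norm of a symmetric matrix is at most its largest absolute row sum. Hence, for real data with $|d_k-\hat d_k|\le r$, the Hessian $\nabla_d^2F_K(d,\hat Z)$ is bounded and lies within $C(r+1/R)$ of $\nabla^2f_K(\ell)$. For small $r$ and large $R$, Definition \ref{def:nd}(d) and \eqref{eq:crit} yield
\begin{equation}\label{eq:quad}
  -C_1|d-\hat d|^2\le F_K(d,\hat Z)\le-c_1|d-\hat d|^2.
\end{equation}
At the center of the polydisc, the derivative with respect to $Z_k$ is the map $E\mapsto p_k^TEx_k$. Let the $Z_k$ come from transitions with coefficients $\mu_k$. Integrating from $\hat Z$ to $Z$, and using \eqref{eq:kappa} and \eqref{eq:kick}, we get
\begin{equation}\label{eq:gain}
  F_K(d,Z)-F_K(d,\hat Z)=\frac1{\nu^2}\sum_{k:\,Z_k\ne\hat Z_k}\big(\kappa_k(1-24\nu^2\mu_k)+O(r+1/R)\big).
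\end{equation}
Choose $r$ and $R$ so that each error term is at most $\eps\kappa_k$ in modulus, and so that $\hat d_k-r\ge\ell_k/2>4/\nu$.

\emph{Step 3: conclusion.} We first prove (a) and (b) with $\gamma$ in place of $\lrob$. For (a), choose $J\in\mathscr J$ whose maximizer satisfies $\|\Phi_\rho(t,0)\|\ge\frac12e^{t\lambda(\mathscr J)}$. Apply Lemma \ref{lem:struct} with $r/2$ and put $d_k=s_k-s_{k-1}$, so that $|\delta_k|\le r$ for large $R$. Lemmas \ref{lem:kick} and \ref{lem:cone} give $t(\lambda(\mathscr J)-\gamma)\le F_K(d,Z)+O(1)$. Since $Z_k=\hat Z_k$ for $k\notin S$ and $\mu_k\ge0$, the bound \eqref{eq:up} follows from \eqref{eq:quad} and \eqref{eq:gain}.

For (b), use a step at $s_k$ if $s_k\in J$, and a ramp centered at $s_k$ otherwise. This trajectory is admissible, and its transition matrix up to time $s_K$ has norm at least $c\exp(\gamma(s_K-s_0)+F_K(d,Z))$. The same two estimates give \eqref{eq:low}.

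Finally, taking $\mathscr J=\{\emptyset\}$ in both statements, with $\delta_k=0$ in (b), shows that $\gamma=\lrob$.
\end{proof}

In (a) we have $K\le Ct$, and each point of $J$ lies within $2/\nu$ of at most one center. We write $\hat L=\hat d_1+\dots+\hat d_m$ for the period of the best cycle made of ramps.

\subsection{Growth under constant dwell-time}\label{sec:cst}

The number of cycles needed to return to a jump instant at an acceptable cost is measured by
\begin{equation}\label{eq:Q}
  Q(T,h)=\min\{q\in\Z:\ q\ge1,\ \dist(q\hat L,T\Z)\le h\sqrt q\}.
\end{equation}

\begin{theorem}[Constant dwell-time]\label{th:cst}
Let $A^*$ be nondegenerate and let \eqref{eq:close} hold. There are constants $0<h_1<h_2$, depending only on $A^*$, such that for all $T>0$
\begin{equation*}
  \frac{c}{\nu^2\,Q(T,h_1/\nu)}\le\Delta_=(T)\le\frac{C}{\nu^2\,Q(T,h_2/\nu)}.
\end{equation*}
\end{theorem}
\begin{proof}
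We use Proposition \ref{prop:red} with $\eps=1/2$. Let $q=Q(T,h_1/\nu)$ and choose $j$ with $|jT-q\hat L|\le h_1\sqrt q/\nu$. In \eqref{eq:low}, take $J=T\Z$, $s_0=0$ and $\delta_k=(jT-q\hat L)/(qm)$. Each block of $qm$ transitions lasts $jT\le2q\hat L$ and ends in $J$. It contributes at least $(\kappa_0/2-C_1h_1^2/m)\nu^{-2}$. A small $h_1$ gives the lower bound.

For the upper bound, let $h_2\ge8$ and $Q=Q(T,h_2/\nu)$. Split the set $S$ of \eqref{eq:up} into residue classes modulo $m$. Let $k<k'=k+qm$ be consecutive elements of one class. Then $s_{k'}-s_k=q\hat L+\sum_{k<i\le k'}\delta_i$ lies within $4/\nu$ of $T\Z$. If $q<Q$, then \eqref{eq:Q} and the Cauchy--Schwarz inequality give
\begin{equation*}
  \Big|\sum_{k<i\le k'}\delta_i\Big|\ge\frac{h_2\sqrt q}{2\nu},\qquad\sum_{k<i\le k'}\delta_i^2\ge\frac{h_2^2}{4m\nu^2}.
\end{equation*}
Each class has at most $K/(mQ)$ gaps with $q\ge Q$. Summing over the classes,
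\begin{equation*}
  |S|\le m+\frac KQ+\frac{4m^2\nu^2}{h_2^2}\sum_{k=1}^K\delta_k^2.
\end{equation*}
If $h_2^2\ge6\bar\kappa m^2/c_1$, the last term is absorbed by the negative sum in \eqref{eq:up}. Dividing by $t$ and letting $t\to\infty$ completes the proof.
\end{proof}

For a fixed period, the effect of the jumps depends on the arithmetic nature of $T/L$. Like Thomae's function, the limit below is positive at the rationals and zero elsewhere.

\begin{theorem}[Fixed period]\label{th:fixed}
Let $A=A^*$ be nondegenerate, fix $T>0$, and let $\nu\to\infty$.
\begin{enumerate}[(a)]
\item If $T/L$ is irrational, then $\nu^2\Delta_=(T)\to0$. If $T/L=q/j$ in lowest terms, then
\begin{equation*}
  \nu^2\Delta_=(T)\to\frac{W}{qL},\qquad W=\max_{\tau\in\R}\sum_{\substack{1\le k\le m\\ t_k\in\tau+(L/j)\Z}}\kappa_k.
\end{equation*}
\item For almost every $T$, we have $\Delta_=(T)=\nu^{-8/3+o(1)}$. If $L/T$ is badly approximable, then $\Delta_=(T)\asymp\nu^{-8/3}$, with constants depending on $T$.
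\end{enumerate}
\end{theorem}
\begin{proof}
Constants may depend on $T$ in this proof. By \eqref{eq:dhat}, $\hat d_k=\ell_k+O(\nu^{-2})$.

(a) In the irrational case, each fixed $q$ eventually violates the inequality in \eqref{eq:Q}. Thus $Q(T,h_2/\nu)\to\infty$, and Theorem \ref{th:cst} applies.

In the rational case, $T\Z+L\Z=(L/j)\Z$. If $t_k\in\tau+(L/j)\Z$, exactly one of $t_k,t_k+L,\dots,t_k+(q-1)L$ lies in $\tau+T\Z$; otherwise none does. So $W$ is the largest total weight $\sum\kappa_k$ of the points that a translate of $T\Z$ can contain among $qm$ consecutive $t_k$. Taking $s_k=t_k$ and the best translate in \eqref{eq:low} gives $\nu^2\Delta_=(T)\ge(1-\eps)W/(qL)-O(\nu^{-2})$.

Conversely, \eqref{eq:up} and $\Delta\ge0$ imply $\sum\delta_k^2\le Ct\nu^{-2}+O(1)$. Divide the indices into blocks of length $qm$. At most $Ct/\nu+O(1)$ blocks have $\sum\delta_k^2>1/\nu$. Any other block lasts $qL+O(\nu^{-1/2})$, and within it $s_{k'}-s_k=t_{k'}-t_k+O(\nu^{-1/2})$. The differences $t_{k'}-t_k$ within a block take finitely many values. For large $\nu$, two indices of $S$ in such a block must therefore satisfy $t_{k'}-t_k\in T\Z$, and the block has weight at most $W$. Letting $t\to\infty$ in \eqref{eq:up} gives $\nu^2\Delta_=(T)\le(1+\eps)W/(qL)+O(\nu^{-1/2})$. Since $\eps$ is arbitrary, the limit follows.

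(b) Suppose that $\dist(qL,T\Z)\ge cq^{-w}$ for all $q\ge1$. This holds with $w=1$ in the badly approximable case. By the Borel--Cantelli lemma, it holds with every $w>1$ for almost every $T$. For $q\le\nu$, replacing $\hat L$ by $L$ changes the distance in \eqref{eq:Q} by $O(q\nu^{-2})=o(\sqrt q/\nu)$. Hence
\begin{equation*}
  Q(T,h_2/\nu)\ge c\nu^{2/(2w+1)}.
\end{equation*}
Now let $P=\lceil C'\nu^{2w/(2w+1)}\rceil$, which is at most $\nu$ for large $\nu$. Dirichlet's theorem gives $1\le q\le P$ with $\dist(qL,T\Z)\le T/P$, and our assumption forces $q\ge cP^{1/w}$. Therefore
\begin{equation*}
  q^{-1/2}\dist(qL,T\Z)\le CP^{-(2w+1)/(2w)}\le h_1/(2\nu)
\end{equation*}
if $C'$ is large. Thus $Q(T,h_1/\nu)\le P$. Both exponents equal $2/3$ at $w=1$, and Theorem \ref{th:cst} gives the result.
\end{proof}

\subsection{Growth under minimum dwell-time}\label{sec:min}

Aperiodic jumps can follow the cycle, and no arithmetic appears in the order of magnitude of their effect.

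\begin{theorem}[Minimum dwell-time]\label{th:min}
Let $A^*$ be nondegenerate, let $\eps\in(0,1/2]$, and let \eqref{eq:close} hold. For all $T>0$,
\begin{equation}\label{eq:min}
  \Delta_\ge(T)\asymp\frac1{\nu^2(1+T)}\qquad\text{and}\qquad\frac{(1-\eps)\bar\kappa}{T+\hat L}\le\nu^2\Delta_\ge(T)\le\frac{(1+\eps)\bar\kappa}{T}.
\end{equation}
\end{theorem}
\begin{proof}
In \eqref{eq:up} we have both $|S|\le K\le Ct$ and $|S|\le t/T+O(1)$. This gives the upper bounds. For the lower bounds, use \eqref{eq:low} with $\delta_k=0$ and $J=s_i+\lceil T/\hat L\rceil\hat L\Z$, where $\kappa_i=\bar\kappa$.
\end{proof}

\subsection{Comparison of the critical dwell-times}\label{sec:cmp}

Assume that $\lrob<0$, and define
\begin{equation*}
  \Tmin=\inf\{T>0:\lambda_\ge(T)<0\},\qquad\Tcst=\inf\{T>0:\lambda_=(T)<0\}.
\end{equation*}
These are the quantities for which the conditions of \cite{BK} give upper bounds. Clearly $\Tcst\le\Tmin$. To estimate $\Tcst$, we must find the least harmful periods. The proof of the next lemma finds them just outside the strongest resonances.

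\begin{lemma}\label{lem:arith}
For $0<h\le\hat L/4$ and $U>0$,
\begin{equation*}
  \sup_{0<T\le U}Q(T,h)\asymp1+U+\min(U,\sqrt U)/h.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\hat L\asymp1$, we may rescale so that $\hat L=1$ and $h\le1/4$.

Dirichlet's theorem gives $1\le q\le\lceil T/h\rceil$ with $\dist(q,T\Z)\le h$. Hence $Q(T,h)\le1+T/h$. If $T\ge1$, it also gives $1\le j\le P=\lceil2/(h\sqrt T)\rceil$ such that the integer $q$ nearest to $jT$ satisfies $|q-jT|\le1/P\le h\sqrt q$. Hence $Q(T,h)\le2PT\le2T+4\sqrt T/h$. This proves the upper bound.

For the lower bound, note that $|q-jT|\le h\sqrt q$ with $q\ge1$ implies $j\ge1$ and $jT/2\le q\le2jT$. In particular, $Q(U,h)\ge\max(1,U/2)$.

If $U\le1$, take $T=(1-2h)/\lceil1/U\rceil\in[U/4,U]$. For $q\le T/(4h)$, we have $\dist(q,T\Z)=2hq>h\sqrt q$. Thus $Q(T,h)\ge U/(16h)$.

If $U\ge1$, let $q_0=\lfloor U\rfloor$ and $\eta=2h\sqrt{q_0}$. When $\eta>1/2$, we have $\sqrt U/h\le4U$ and nothing remains to be proved. Otherwise, take $T=q_0-\eta\ge q_0/2$. A pair $(q,j)$ as above with $j\eta\le1/2$ would satisfy
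\begin{equation*}
  j\eta\le|q-jT|\le h\sqrt{2jq_0}<j\eta,
\end{equation*}
which is impossible. Hence $j>1/(2\eta)$ and $Q(T,h)\ge T/(4\eta)\ge\sqrt{q_0}/(16h)$.
\end{proof}

\begin{theorem}[Critical dwell-times]\label{th:main}
Let $A^*$ be nondegenerate. There is $T_0$, depending only on $A^*$, such that the following hold for the pairs $(A,\nu)$ that satisfy \eqref{eq:close}, $\lrob<0$ and $\Tmin\ge T_0$.
\begin{enumerate}[(a)]
\item The critical dwell-times are finite and positive, and
\begin{equation*}
  \frac{\Tmin}{\Tcst}\asymp1+\frac{\nu^2}{\nu+\Tmin}.
\end{equation*}
\item If $T=q\hat L/j$ with positive integers $q\le c\Tmin$ and $j$, then $\lambda_=(T)>0$. Nevertheless, for every $U>0$, the set $\{T\in[U,2U]:\lambda_=(T)\ge0\}$ has measure at most $C\Tmin^{3/2}/\nu$.
\item Along a sequence of such pairs with $R\to\infty$ in \eqref{eq:close}, we have $\Tmin/\Tcst\to1$ if and only if $\Tmin/\nu^2\to\infty$.
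\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Theta=1/(\nu^2|\lrob|)$. A class is stable if and only if $\nu^2\Delta<1/\Theta$. By \eqref{eq:min},
\begin{equation}\label{eq:Theta}
  (1-\eps)\bar\kappa\Theta-\hat L\le\Tmin\le(1+\eps)\bar\kappa\Theta.
\end{equation}
If $T_0$ is large, then $\Theta$ is large and $\Theta\asymp\Tmin$.

(a) Put $E(U)=U+\nu\min(U,\sqrt U)$. By Theorem \ref{th:cst} and Lemma \ref{lem:arith}, every stable period $T$ satisfies $1+E(T)\ge c\Theta$. Since $\Theta$ is large, this gives $E(T)\ge c\Theta$ with a smaller $c$. Conversely, if $E(U)\ge C\Theta$, then some period $T\le U$ is stable. The function $E$ is increasing and $E(\xi U)\ge\sqrt\xi E(U)$ for $\xi\ge1$. Therefore $\Tcst\asymp E^{-1}(\Theta)$. Now $E(U)$ is of order $\nu U$ for $U\le1$, of order $\nu\sqrt U$ for $1\le U\le\nu^2$, and of order $U$ for $U\ge\nu^2$. This gives \eqref{eq:three}, which is equivalent to (a).

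(b) If $T=q\hat L/j$, then $Q(T,h_1/\nu)\le q$, and the first claim follows from Theorem \ref{th:cst}. If $\lambda_=(T)\ge0$, then $Q(T,h_2/\nu)\le C\Theta$. So $|q\hat L-jT|\le h_2\sqrt q/\nu$ for some $q\le C\Theta$ and $j\ge1$. For $T\in[U,2U]$, this forces $q\hat L/(4U)\le j\le2q\hat L/U$. Each pair $(q,j)$ accounts for an interval of length $2h_2\sqrt q/(j\nu)$, and the sum of $1/j$ over this range is bounded. The total measure is at most $C\sum_{q\le C\Theta}\sqrt q/\nu\le C\Theta^{3/2}/\nu$.

(c) Along the sequence, $\eps$ can be taken arbitrarily small. By \eqref{eq:Theta}, $\Tmin/(\bar\kappa\Theta)\to1$ whenever $\Tmin\to\infty$.

Suppose that $\Tmin/\nu^2\to\infty$. By (a), $\Tcst/\nu^2\to\infty$ as well. For $T\ge\Tcst$, let $q$ be the integer nearest to $T/\hat L$. Apply \eqref{eq:low} with $\delta_k=(T-q\hat L)/(qm)$ and $J=s_i+T\Z$, where $\kappa_i=\bar\kappa$. Far enough along the sequence,
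\begin{equation*}
  T\Delta_=(T)\ge(1-\eps)\bar\kappa\nu^{-2}-C/T\ge(1-2\eps)\bar\kappa\nu^{-2}.
\end{equation*}
Every stable period thus exceeds $(1-2\eps)\bar\kappa\Theta$, and the ratio tends to one.

Otherwise, pass to a subsequence on which $\Tmin/\nu^2\to\omega<\infty$. If $\omega=0$, the ratio diverges by (a). Let $\omega>0$, and fix a number $\tau$ that is not of the form $t_{k'}-t_k$. Far enough along the sequence, $\tau+\hat L\Z$ stays at distance at least $c$ from all sums $\sum_{k<i\le k'}\hat d_i$, since these take finitely many values modulo $\hat L$.

Take $T\in\tau+\hat L\Z$ with $1\le T\le\Tmin$. In \eqref{eq:up}, group the points of $J$ into disjoint pairs of neighbors. If both points of a pair lie within $2/\nu$ of centers $s_k<s_{k'}$, then $|\sum_{k<i\le k'}\delta_i|\ge c$ and $k'-k\le CT$. It follows that $c_1\sum_{k<i\le k'}\delta_i^2\ge c'\nu^{-2}$, where $c'>0$ depends on $\omega$ but not on $\eps$. Every pair therefore contributes at most
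\begin{equation*}
  \nu^{-2}\max\{(1+\eps)\bar\kappa,\ 2(1+\eps)\bar\kappa-c'\}.
\end{equation*}
For small $\eps$, this gives $\nu^2\Delta_=(T)\le(1-\eta)\bar\kappa/T$ with a fixed $\eta\in(0,1)$. The element of $\tau+\hat L\Z$ nearest to $(1-\eta/2)\Tmin$ is then eventually a stable period. Hence the ratio does not tend to one.
\end{proof}

\subsection{Planar systems}\label{sec:planar}

In the plane, with one parameter, nondegeneracy can fail only when jumps have no effect on the growth rate. The worst-case feedback in the proof is the classical one \cite{BBM,Margaliot}. What has to be checked is the uniqueness and the second-order condition of Definition \ref{def:nd}.

\begin{theorem}[Planar systems]\label{th:planar}
Let $n=2$ and $N=1$, and let $\alpha$ be the largest real part of an eigenvalue of $A(\theta)$, $\theta\in[0,1]$. If $\larb=\alpha$, then $\Delta_=(T)=\Delta_\ge(T)=0$ for all $\nu$ and $T$. If $\larb>\alpha$, then the system is nondegenerate, with $m=2$ and $\kappa_1=\kappa_2$.
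\end{theorem}
\begin{proof}
The first claim follows from $\alpha\le\lrob\le\lambda_\ge(T)\le\larb$. For the second, normalize so that $\larb=0$. All the $A(\theta)$ are then Hurwitz, with negative trace and positive determinant. A common complex eigenvector would make them simultaneously triangular and give $\larb<0$. So the system is irreducible.

\emph{Step 1: the Hamiltonian vanishes.} Let $(\rho,x,p)$ be any worst-case motion. By Lemma \ref{lem:irr}(c), the supremum $v(y)$ of $|My|$ over all transition matrices $M$ is a norm, and $v(x(t))$ decreases to a limit $v_\infty>0$. If $p(b)^Ty=0$, then $p(t)^T\Phi_\rho(t,b)y=0$, so that
\begin{equation*}
  |\Phi_\rho(t,b)y|=|p(t)|\,|\det(x(t),\Phi_\rho(t,b)y)|\to0\quad\text{as }t\to\infty,
\end{equation*}
because the traces are negative. Hence $\Phi_\rho(t,b)-x(t)p(b)^T\to0$. Letting $t\to\infty$ in $v(\Phi_\rho(t,b)Mx(a))\le v(x(a))$ gives
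\begin{equation}\label{eq:free}
  |p(b)^TMx(a)|\le v(x(a))/v_\infty
\end{equation}
for transition matrices $M$ of any duration.

By the maximum principle, $H=\max_\theta p^TA(\theta)x$ is constant and equals $p^TA(\rho)x$ almost everywhere. Let $M$ be obtained by stretching $\rho|_{[a,a+1]}$ in time by a factor $1+\eta$. Then $p(a+1)^TMx(a)=1+\eta H+O(\eta^2)$, uniformly in $a$. Letting $a\to\infty$ in \eqref{eq:free}, for small $\eta$ of both signs, shows that $H=0$.

\emph{Step 2: uniqueness.} Let $p^\perp$ be the rotation of $p$ by $\pi/2$. For every $\theta$ that attains the maximum in $H$, we have $A(\theta)x=\omega p^\perp$ with $\omega=\det(x,A(\theta)x)$, and $|\omega|$ is bounded away from zero. When $\phi=p^TB_1x$ vanishes, all $\theta$ attain the maximum and give the same sign of $\omega$. This sign is thus locally constant in time, hence constant. So $x$ rotates in one direction, with angular speed bounded away from zero.

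The quadratic form $\psi(y)=\det(B_1y,A(0)y)$ satisfies $\psi(x)=\omega\phi$. It is not identically zero, since $A(0)$ and $A(1)$ are not proportional. If it were semidefinite, $\rho$ would be constant almost everywhere and $x$ would decay. So $\psi$ changes sign on exactly two lines. On these lines $\phi=0$, and the direction of rotation is that of $A(0)$. The sign of $\omega$ is therefore determined by the system, and $\rho$ is a fixed function of the line $\R x$, with two switches per half-turn. The vector $p$ is determined by $p^Tx=1$ and $p^TA(\rho)x=0$. This proves uniqueness and periodicity. Since $|x|$ is bounded above and below, a half-turn multiplies $x$ by $-1$. The other multiplier has modulus $\det\Phi_\rho(L,0)<1$. Thus Definition \ref{def:nd}(b) holds. Moreover, $v(x(t))$ is constant, so \eqref{eq:free} gives $f_K\le0=f_K(\ell)$ near $\ell$.

\emph{Step 3: second-order terms.} At a switch, $A_kx_k=\beta_kA_{k+1}x_k$ with $\beta_k>0$. Since $A_{k+2}=A_k$, the matrix $A_{k+1}^{-1}A_k$ has eigenvalues $\beta_k$ and $1/\beta_{k+1}$, with independent eigenvectors $x_k$ and $x_{k+1}$. It is not scalar. With $D_k=\det A_k>0$, it follows that
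\begin{equation*}
  \chi:=1-\beta_k\beta_{k+1}\ne0,\qquad D_k/\beta_k=D_{k+1}/\beta_{k+1}.
\end{equation*}
Since $H=0$, the Cayley--Hamilton theorem gives $p_k^TA_k^2x_k=-D_k$ and $p_k^TA_{k+1}^2x_k=-D_{k+1}$. Also, $e^{\ell_{k+1}A_{k+1}}A_kx_k=\beta_kA_{k+1}x_{k+1}$. Hence $\partial_j\partial_kf_K(\ell)=-D_k\beta_j\cdots\beta_{k-1}$ for $j\le k$. Given $\delta\in\R^K$, put $y_0=0$ and $y_k=\delta_k+\beta_{k-1}y_{k-1}$. Then
\begin{equation*}
  -\delta^T\nabla^2f_K(\ell)\delta=\sum_{k=1}^KD_k(y_k^2-\beta_{k-1}^2y_{k-1}^2)=D_Ky_K^2+\chi\sum_{k<K}D_ky_k^2.
\end{equation*}
This form is nonnegative by Step 2, so $\chi>0$. Since $|\delta|\le C|y|$, Definition \ref{def:nd}(d) follows. Finally,
\begin{equation}\label{eq:kplanar}
  p_k^T[A_{k+1},A_k]x_k=D_k/\beta_k-\beta_kD_{k+1}=\chi D_k/\beta_k
\end{equation}
is positive and independent of $k$. So the zeros of $\phi$ are simple and $\kappa_1=\kappa_2$.
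\end{proof}

\section{Examples}\label{sec:ex}

The first example is the system on which the observation of \cite{BK} was made. The second provides nondegenerate systems in every dimension $n\ge2$.

\subsection{Example 1}

Consider the system \cite{Xie,BK}
\begin{equation}\label{eq:ex}
  A(\theta)=\begin{bmatrix}0&1\\-2-\bar\rho\theta&-1\end{bmatrix},\qquad\theta\in[0,1].
\end{equation}
With this normalization, the rate bound of \cite{BK} is $\bar\rho\nu$. Here $\alpha=-1/2$. Theorem \ref{th:planar} therefore applies at the value $\bar\rho=\bar\rho_*$ for which $\larb=0$, and we take this system as $A^*$. The worst-case motion switches on the coordinate axes, with $\theta=1$ when the two coordinates have opposite signs. Its two arcs last
\begin{equation*}
  \ell_1=\frac{\arctan(2\omega_1)}{\omega_1},\qquad\ell_2=\frac{\pi-\arctan(2\omega_2)}{\omega_2},\qquad\omega_1=\sqrt{7/4},\quad\omega_2=\sqrt{7/4+\bar\rho_*}.
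\end{equation*}
A half-turn multiplies the state by $-\sqrt{1+\bar\rho_*/2}\,e^{-L/2}$, where $L=\ell_1+\ell_2$. Setting this factor equal to $-1$ gives $L\approx1.502$ and the known margin $\bar\rho_*\approx6.985$ \cite{Margaliot}. By \eqref{eq:kplanar}, $\kappa_1=\kappa_2=\bar\rho_*/24$. For $\bar\rho=\bar\rho_*$ and $T/L=q/j$ in lowest terms, Theorem \ref{th:fixed} gives
\begin{equation*}
  \lim_{\nu\to\infty}\nu^2\Delta_=(T)=\frac{\bar\rho_*}{24qL}\approx\frac{0.194}{q},
\end{equation*}
except that the value is doubled if $j\ell_1/L$ is an integer.

Now let $\bar\rho$ vary. By the proof of Proposition \ref{prop:red}, $\lrob$ is a critical value that depends smoothly on $(A,\hat Z)$. Its first-order expansion is
\begin{equation*}
  \lrob=\zeta(\bar\rho-\bar\rho_*)-\frac{\bar\rho_*}{12L\nu^2}+o(|\bar\rho-\bar\rho_*|+\nu^{-2}),\qquad\zeta=\frac1{L\bar\rho_*}\int_0^L\max(\phi,0)>0.
\end{equation*}
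Put $\bar\rho=\bar\rho_*+\xi\bar\rho_*/(12\zeta L\nu^2)$ with $\xi$ fixed, and let $\nu$ be large. If $\xi<0$, then $\larb<0$ and both critical dwell-times vanish. If $\xi>1$, then $\lrob>0$ and no dwell-time preserves stability. Both exact curves thus rise from zero to infinity within a strip of width $O(\nu^{-2})$, and look alike on a fixed scale for $\bar\rho$.

Inside the strip, they are far apart. For $\xi<1$ close enough to one and $\nu$ large, \eqref{eq:Theta} and Theorem \ref{th:main} give
\begin{equation*}
  \Tmin\asymp\frac1{1-\xi},\qquad\Tcst\asymp\frac1{(1-\xi)\nu}.
\end{equation*}
In any fixed interval $[U,2U]$ below $\Tmin$, no minimum dwell-time preserves stability. Yet all constant dwell-times in this interval do, except for a set of measure $O(1/\nu)$.

\subsection{Example 2}

Let $A^*$ be as in Example 1, let $n\ge2$, and put $s=n-1$. The system induced on symmetric tensors of order $s$ has dimension $n$ and is affine in $\theta$. Its transition matrices are the restrictions of $\Phi_\rho^{\otimes s}$, so it has $\larb=0$. It is irreducible, because the complex Lie algebra generated by the planar system contains $\mathfrak{sl}_2(\mathbb C)$, which acts irreducibly on symmetric tensors.

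Let $(\rho,X,P)$ be one of its worst-case motions. By Lemma \ref{lem:irr}(c), $X$ and $P$ are bounded. The planar matrices $\Phi_\rho(b,a)$ are bounded and their determinants tend to zero as $b-a\to\infty$. Their limit points thus have rank at most one. Letting $a\to-\infty$ in $X(b)=\Phi_\rho(b,a)^{\otimes s}X(a)$ shows that $X(b)$ is a multiple of a tensor power. Letting $b\to\infty$ in the adjoint identity shows the same for $P(a)$. After rescaling, $X=x^{\otimes s}$ and $P=p^{\otimes s}$ with $p^Tx=1$, and $(\rho,x,p)$ satisfies \eqref{eq:wc}. It is therefore the planar worst-case motion.

The multipliers of the induced cycle are products of $s$ planar multipliers. The switching function and the functions $f_K$ are the planar ones multiplied by $s$. Hence the induced system is nondegenerate. By \eqref{eq:close}, Theorems \ref{th:cst}, \ref{th:min} and \ref{th:main} apply on a nonempty open set of systems in every dimension $n\ge2$.

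\section{Conclusion}

For affine LPV systems near one with a nondegenerate worst-case cycle, and for large rate bounds, the effect of periodic jumps is governed by their resonance with the cycle. When the critical minimum dwell-time is finite and above a fixed threshold, it can exceed the critical constant dwell-time by a factor of order $\nu$. The two become asymptotically equal only when they are much larger than $\nu^2$. These results concern the exact stability boundaries and make no claim about the bounds obtained from quadratic Lyapunov functions. The corresponding question for those bounds is not treated here, nor are non-affine systems and worst-case motions with singular arcs.

\end{document}
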